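# Computational Complexity of Repair Existence on Data-Graphs: A Tractability Criterion for Shallow Positive Constraints under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Before ranking or querying the repairs of an inconsistent graph database, one needs to know whether any data can be kept at all. For positive GXPath constraints, this problem is known to be polynomial for node expressions and NP-complete for certain path expressions. We classify it for every *shallow* set of positive constraints. Such a set may contain node expressions, path expressions whose Kleene stars occur only inside tests, and connectivity constraints $\beta^*$. Assuming the Exponential Time Hypothesis (ETH), the problem is polynomial exactly when every non-empty consistent graph has a non-empty consistent subgraph that stays consistent after all but boundedly many of its nodes are duplicated.

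We also show that a single shallow constraint, or a single regular expression over two edge labels, can make the problem complete for NP restricted to $O(\log^j n)$ nondeterministic bits, for any $j\ge2$. If P ≠ NP, neither language has a P/NP-complete dichotomy, and tractability is undecidable for both. For unrestricted positive constraints, the absence of a dichotomy extends to repair checking and consistent query answering under six preference criteria.

## 1 Introduction

Graph databases are often assembled from sources that disagree, and the result may violate its integrity constraints. A standard response is to reason over *repairs*, the consistent databases closest to the given one (Arenas, Bertossi, and Chomicki 1999; Barceló and Fontaine 2017). Abriola et al. (2023) studied subset repairs of data-graphs under GXPath constraints, where a path constraint must hold between every two nodes. Pardal et al. (2024) added six preference criteria and studied consistent query answering (CQA). Under all six criteria, positive node constraints are tractable, while some positive path constraints make it NP-complete even to decide whether a non-empty repair exists. They ask for finer tractable cases.

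Those lower bounds concern the hardest constraints in each language. A database designer has one particular set of constraints and needs to know whether that set is tractable. We answer this for repair existence and all shallow sets. Up to equivalence, these include the tractable fragment above and the positive constraints used in the subset-repair lower bounds of both papers.

Under ETH, a shallow set is tractable if and only if it is *anchored*, which is the duplication property stated in the abstract. For anchored sets, it suffices to guess constantly many nodes and run the deletion procedure that Abriola et al. use for node constraints. Thus, under ETH, that procedure accounts for every tractable shallow case.

The criterion is semantic, and its negative side does not assert NP-hardness. Our second result shows that both features are necessary if P ≠ NP: tractability is undecidable, and intermediate problems occur. This already happens for one regular expression, in contrast with the trichotomy for regular simple path queries (Bagan, Bonifati, and Groz 2013).

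| Positive constraints | Problem | Complexity |
|---|---|---|
| shallow, anchored | existence | PTIME |
| shallow, not anchored | existence, checking, computing | not PTIME, under ETH |
| one shallow constraint, or one regular expression | existence | can be NP$[b]$-complete |
| two path expressions | checking and CQA, all six criteria | can be coNP$[b]$-hard and in TIME$[b]$ |

*Table 1: Results in data complexity. Here $b$ is any clock function (Definition 11), for example $\Theta(\log^j n)$.*

Our criterion is in the spirit of Grohe's (2007) classification of homomorphism problems, and we adapt his product gadget. In his setting the graph to be found is part of the input. Here any member of an infinite class counts, so a gadget built over one consistent graph may contain other, much larger ones. We handle this with a tower of *stable covers*. The greedy sequence used in the tower resembles the semi-ladders of Fabiański et al. (2019).

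The closest work in logic is by Bodirsky and Guzmán-Pro (2024), who ask whether all substructures of an input satisfy a fixed first-order sentence. They classify quantifier prefixes and prove that tractability of arbitrary sentences is undecidable if P ≠ NP. Their later paper (2025) conjectures that intermediate problems occur. We classify individual constraints, which are positive but may contain recursion. Our diagonalization follows Ladner (1975), whose method Chen, Thurley, and Weyer (2008) applied to pattern-matching problems.

Section 2 fixes notation. Section 3 proves the criterion, and Section 4 constructs the intermediate problems, with two proofs deferred to the Appendix. Section 5 discusses what remains open.

## 2 Preliminaries

A *data-graph* $G=(V,E,D)$ has a finite set of nodes $V$, edges $E\subseteq V\times\Sigma_e\times V$, and a data value $D(v)$ at each node. Values may repeat. The label set $\Sigma_e$ is finite and is fixed together with the constraints. We write $H\subseteq G$ for subgraphs and $G[X]$ for induced subgraphs.

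Positive GXPath has the following path and node expressions:

$$\alpha ::= \varepsilon\mid \_\mid a\mid a^-\mid[\varphi]\mid\alpha\cdot\alpha\mid\alpha\cup\alpha\mid\alpha\cap\alpha\mid\alpha^*\mid\alpha^{n,m}$$

$$\varphi ::= \varphi\wedge\varphi\mid\varphi\vee\varphi\mid c^=\mid c^{\ne}\mid\langle\alpha\rangle\mid\langle\alpha=\beta\rangle\mid\langle\alpha\ne\beta\rangle.$$

Path expressions denote binary relations in the usual way. In particular, $\_$ is any edge, $a^-$ is a reversed $a$-edge, and the *test* $[\varphi]$ is the identity on the nodes satisfying $\varphi$. The expressions $c^=$ and $c^\ne$ compare a node's value with $c$, and $\langle\alpha\rangle$ asks for an $\alpha$-successor. The last two forms ask for an $\alpha$-successor and a $\beta$-successor with equal, respectively different, values. Full GXPath adds negation and complement, and can be evaluated in polynomial time (Libkin, Martens, and Vrgoč 2016).

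Let $R$ be a finite set of positive expressions. A graph is *consistent* if each node expression of $R$ holds at every node and each path expression of $R$ holds at every ordered pair of nodes. A *model* is a non-empty consistent graph, and a *submodel* is a subgraph that is a model. A *homomorphism* is a map on nodes that preserves labelled edges and data values.

**Lemma 1.** Homomorphisms preserve positive expressions. If $h:H\to G$ is a homomorphism and $H$ is a model, then $G[h(V_H)]$ is a model.

*Proof.* The first claim is an induction on expressions. Inequality tests are preserved because data values are. For the second claim, every pair in $h(V_H)$ is the image of a pair of $H$. ∎

### 2.1 Types of preferences

Pardal et al. (2024) compare subgraphs of $G$, viewed as sets of nodes and edges, in six ways:

1. by inclusion;
2. by prioritized inclusion;
3. by cardinality;
4. by prioritized cardinality;
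5. by total weight, for fixed positive weights on labels and values;
6. by their multisets of labels and values, under the multiset extension of a fixed partial order.

In the prioritized criteria, the input partitions the facts into levels, which are compared lexicographically. All comparisons are assumed to take polynomial time.

A *preferred repair* is a consistent subgraph to which no consistent subgraph is strictly preferred. For inclusion we say *subset repair*. Every criterion strictly prefers proper supersets, which gives the following.

**Observation 2.** Preferred repairs are subset repairs, and subset repairs are induced subgraphs. Under each criterion, the empty graph is a preferred repair of $G$ if and only if $G$ contains no model.

### 2.2 Computational problems

The problem $\exists\mathrm{repair}(R)$ asks whether a given graph has a non-empty preferred repair. By the two facts above, it does not depend on the criterion, and it asks whether some model maps homomorphically into the input.

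*Repair checking* asks whether a given subgraph is a preferred repair, and *repair computing* asks for one. *CQA* for a query $q$ asks whether a given pair satisfies $q$ in every preferred repair. Constraints and queries are always fixed.

**Complexity classes.** Let $b\ge1$ be nondecreasing. A language is in NP$[b]$ if it has a polynomial-time verifier for which members of length $n\ge2$ have witnesses of length at most $c\,b(n^c)\log n$, for some constant $c$. A problem is in TIME$[b]$ if it can be solved in time $n^{c\,b(n^c)}$ for some $c$. The latter class contains NP$[b]$ and is closed under polynomial-time Turing reductions. Unless stated otherwise, hardness refers to polynomial-time many-one reductions.

ETH states that, for some $\delta>0$, 3SAT on $v$ variables has no $O(2^{\delta v})$ algorithm. It implies the same for 3-colouring on $v$ vertices, with another $\delta$ (Impagliazzo, Paturi, and Zane 2001).

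## 3 Complexity of repair existence

**Definition 3 (Shallow constraints).** A positive path expression is *flat* if all its stars occur inside tests. A finite set of positive constraints is *shallow* if each member is a node expression, a flat expression, or a *connectivity constraint* $\beta^*$, where $\beta$ is any positive path expression.

The constraint $\beta\beta^*$ is covered too, since it is equivalent to $\{\beta^*,\langle\beta\rangle\}$.

**Definition 4 (Anchors).** For $A\subseteq V_H$, let $H\oplus_AH$ consist of two copies of $H$ in which the two copies of each node of $A$ are identified. If $H$ is a model and $H\oplus_AH$ is consistent, then $A$ is an *anchor set* of $H$. We call $R$ *anchored* if, for some $k$, every model has a submodel with an anchor set of size at most $k$.

By Lemma 1, supersets of anchor sets are anchor sets.

**Example 1.** If $R$ has only node and connectivity constraints, any single node is an anchor set.

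For $R=\{a\}$, the models are complete $a$-graphs with loops. They have no proper anchor sets, but they have one-node submodels. So $R$ is anchored, although a graph can have exponentially many repairs.

The set $\{a\cup a^-\cup\varepsilon,\langle a\rangle\}$ is anchored. A shortest $a$-cycle in a model has at most three nodes and induces a submodel.

The set $\{a,\langle a'\rangle\}$ is not anchored. A complete $a$-graph whose $a'$-edges form one spanning cycle has no proper submodel and no proper anchor set.

**Theorem 5.** Let $R$ be a shallow set of positive constraints.

- (a) If $R$ is anchored, then $\exists\mathrm{repair}(R)$ is in PTIME.
- (b) If $R$ is not anchored and ETH holds, then $\exists\mathrm{repair}(R)$ is not in PTIME. Neither is repair checking or repair computing, under any of the six criteria.

Every flat expression is a finite union of conjunctive queries $Q(x,y)$, which we call its *disjuncts*. Their atoms are labelled edges and unary tests $\varphi(z)$. Tests are left unexpanded, and $x$ and $y$ may be the same variable. A *match* is an assignment of nodes to variables that satisfies all atoms. Fix $d\ge1$ bounding the number of variables in the disjuncts of the flat members of $R$.

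### 3.1 Upper bounds / Membership

**Proposition 6.** If $R$ is shallow and anchored, then $\exists\mathrm{repair}(R)$ is in PTIME.

*Proof.* Let $k\ge1$ be as in Definition 4. A *local query* is a conjunctive query with at most $d$ variables, one of them distinguished. Its atoms are edges, tests from the disjuncts, and equalities $z=a_i$ with parameters $a_1,\dots,a_k$. There are finitely many local queries up to renaming. A *type* is a set of local queries.

Given $G$, nodes $a_1,\dots,a_k$, and a set $\mathcal T$ of types, call $X\subseteq V_G$ *good* if every $u\in X$ satisfies the following in $G[X]$:

- all node constraints;
- each connectivity constraint, at $(u,a_1)$ and at $(a_1,u)$;
- all queries of some type in $\mathcal T$.

These conditions are monotone in $X$. Hence there is a largest good set, found by starting from $V_G$ and repeatedly deleting nodes that violate them. The algorithm computes this set for all $|V_G|^k$ tuples and all of the constantly many $\mathcal T$. It accepts if one of the results induces a model. It is sound and runs in polynomial time.

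Suppose that $G$ contains a model. Then it contains a model $H$ with an anchor set $A=\{a_1,\dots,a_k\}$, repetitions allowed. Let $\mathrm{tp}(u)$ be the set of local queries true at $u$ in $H$, and take $\mathcal T=\{\mathrm{tp}(u):u\in V_H\}$. The set $V_H$ is good, so it suffices to show that every good set $X$ induces a consistent graph.

Node and connectivity constraints hold by definition. Let $\alpha\in R$ be flat, and let $u,v\in X$ satisfy $\mathrm{tp}(\bar u)$ and $\mathrm{tp}(\bar v)$. Some disjunct $Q$ of $\alpha$ has a match in $H\oplus_AH$ sending $x$ to the first copy of $\bar u$ and $y$ to the second copy of $\bar v$.

For $i=1,2$, let $Z_i$ be the variables sent into copy $i$. Then $Z_1\cap Z_2$ consists of those sent into $A$, and every atom lies within $Z_1$ or within $Z_2$. Let $Q_i$ consist of the atoms within $Z_i$, together with $z=a_j$ for each variable $z$ sent to $a_j$.

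Folding the two copies onto $H$ shows that $Q_1(x)\in\mathrm{tp}(\bar u)$ and $Q_2(y)\in\mathrm{tp}(\bar v)$. So $G[X]$ has matches of $Q_1$ at $u$ and of $Q_2$ at $v$. They agree on $Z_1\cap Z_2$, and together they form a match of $Q$ at $(u,v)$. ∎

### 3.2 Lower bounds

A reduction must extract a solution from any model inside the graph it builds, however large that model is. We therefore look for configurations that no such model can avoid.

**Definition 7 (Stable covers).** Let $H$ be a model.

- A *pattern* over $H$ is a homomorphism $p:P\to H$ under which every node of $H$ has at most $d$ preimages.
- A *cover* of $H$ is a homomorphism $h:U\to H$ from a model $U$. It need not be surjective.
- The pattern $p$ *lifts* to $h$ if $p=hp'$ for some homomorphism $p':P\to U$.
- The cover $h$ is *stable* if every pattern that lifts to $h$ also lifts to $hg$, for every cover $g:X\to U$.

**Lemma 8.** Every model has a stable cover.

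*Proof.* Up to isomorphism over $H$, there are finitely many patterns. The identity is a cover, so we can choose a cover $h$ to which the fewest patterns lift. Any pattern that lifts to $hg$ lifts to $h$. By minimality, the two sets of patterns are equal. ∎

An *$m$-biclique* is a data-graph consisting of distinct nodes $s_1,\dots,s_m,t_1,\dots,t_m$ and internally disjoint paths joining each $s_i$ to each $t_j$. Each step of a path is a single edge, with any label and direction.

**Lemma 9.** Let $h:U\to H$ be a stable cover. Suppose that a pattern $p:P\to H$ lifts to $h$ and that $P$ is an $m$-biclique. Then $m$-Clique on $N$ vertices reduces to $\exists\mathrm{repair}(R)$ on at most $|V_U|N^d$ nodes, in polynomial time with a degree depending only on $d$.

*Proof.* Let $F$ be a simple undirected graph on $[N]$. Assign a relation $C_e\subseteq[N]^2$ to each edge $e$ of $P$. For $i\ne j$, the last edge of the path from $s_i$ to $t_j$ gets the adjacency relation of $F$. Every other edge gets equality.

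A map $\sigma:V_P\to[N]$ satisfying these relations has $\sigma(s_i)=\sigma(t_i)$, and $\sigma(s_i)$ adjacent to $\sigma(t_j)$ for $i\neq j$. Conversely, an $m$-clique gives such a map. So a satisfying map exists exactly when $F$ has an $m$-clique.

Define $G$ as follows. Its nodes are the pairs $(u,f)$ with $u\in V_U$ and $f:p^{-1}(h(u))\to[N]$, and such a node has the data value of $u$. There is an $a$-edge from $(u,f)$ to $(u',f')$ when both conditions hold:

- $U$ has an $a$-edge from $u$ to $u'$;
- $(f(z),f'(z'))\in C_e$ for every edge $e=(z,a,z')$ of $P$ with $p(z)=h(u)$ and $p(z')=h(u')$.

If $\sigma$ is a satisfying map, then $u\mapsto(u,\sigma|_{p^{-1}(h(u))})$ is a homomorphism $U\to G$. Hence $G$ contains a model.

Conversely, let $X\subseteq G$ be a model. The projection $g:X\to U$ is a cover, so stability gives $p':P\to X$ with $hgp'=p$. Write $p'(z)=(u_z,f_z)$. Since $h(u_z)=p(z)$, we may put $\sigma(z)=f_z(z)$. Each edge $e$ of $P$ maps to an edge of $G$, so $\sigma$ satisfies $C_e$. ∎

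We use the canonical Ramsey theorem of Erdős and Rado (1950). For every $s$ there is an $n$ with the following property. Given any colouring $\chi$ of the pairs $i<j$ in $[n]$, with any number of colours, there are $s$ indices on which $\chi$ has one of four kinds:

- *constant*: all colours are equal;
- *left*: $\chi(i,j)=\chi(i',j')$ if and only if $i=i'$;
- *right*: $\chi(i,j)=\chi(i',j')$ if and only if $j=j'$;
- *injective*: all colours are different.

**Lemma 10.** If $R$ is shallow and not anchored, the hypothesis of Lemma 9 can be met for every $m\ge2$.

*Proof.* Choose $n$ so large that $2m$ indices remain after one application of Ramsey's theorem and $d$ applications of the canonical theorem. The colours in the first application will be the pairs consisting of a flat constraint and one of its disjuncts. Put $k=dn^2$.

Since $R$ is not anchored, there is a model $H_0$ none of whose submodels has an anchor set of size at most $k$. Lemma 8 gives a tower of stable covers

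$$H_0\leftarrow H_1\leftarrow\dots\leftarrow H_k.$$

Let $g:H_k\to H_0$ be their composition, and let $H=H_0[g(V_{H_k})]$. This is a submodel of $H_0$. Fix a node $o$ of $H$.

*Step 1: a sequence of failing pairs.* For $j=1,\dots,n$ in turn, we choose a flat constraint $\alpha_j$ and nodes $u_j,v_j$ of $H_k$. For each $i<j$ we then choose a match $\mu_{ij}$ in $H_k$ of a disjunct $Q_{ij}$ of $\alpha_i$ at $(u_i,v_j)$. Such a match exists because $H_k$ is a model.

At stage $j$, let $A_j$ consist of $o$ and the $g$-images of all nodes used by the matches $\mu_{ii'}$ with $i<i'<j$. As $|A_j|\le k$, the graph $H\oplus_{A_j}H$ is inconsistent. Its two copies are consistent and share $o$, so it satisfies all node and connectivity constraints. Hence a flat constraint fails at a pair with one node in each copy. The copies are symmetric and $g$ is onto $H$, so we can choose $\alpha_j,u_j,v_j$ such that:

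> (∗) In $H\oplus_{A_j}H$, the constraint $\alpha_j$ fails from the first copy of $g(u_j)$ to the second copy of $g(v_j)$.

*Step 2: a level without collisions.* Let $W$ be the set of nodes used by all the $\mu_{ij}$. The sizes of its images in $H_k,\dots,H_0$ are $k+1$ nonincreasing numbers between $1$ and $k$, so two consecutive ones agree. Thus some cover $h:H_{\ell+1}\to H_\ell$ is injective on the image of $W$. Put $U=H_{\ell+1}$, and let $\nu_{ij}$ be the image of $\mu_{ij}$ in $U$.

*Step 3: a path of non-constant variables.* By the choice of $n$, there is a set $I$ of $2m$ indices with two properties. First, $(\alpha_i,Q_{ij})$ equals a fixed pair $(\alpha,Q)$ for all $i<j$ in $I$. Second, for each variable $z$ of $Q$, the colouring $(i,j)\mapsto\nu_{ij}(z)$ has one of the four kinds on $I$. Call this the kind of $z$.

The node $\nu_{ij}(x)$ depends only on $i$, so $x$ is constant or left. Likewise, $y$ is constant or right.

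We claim that the edge atoms of $Q$, read without direction, contain a path from $x$ to $y$ all of whose variables are non-constant. Suppose not. Let $Z$ be the set of variables reachable from $x$ by such paths, with $Z=\emptyset$ if $x$ is constant. Then $y\notin Z$. Take $i<i'<j<j'$ in $I$, and map the variables into $H\oplus_{A_j}H$ by

$$z\mapsto\begin{cases}\text{the first copy of }g\mu_{jj'}(z)&\text{if }z\in Z,\\ \text{the second copy of }g\mu_{ij}(z)&\text{if }z\notin Z.\end{cases}$$

The map $g$ factors through $U$. So, for a constant variable $z$,

$$g\mu_{jj'}(z)=g\mu_{ij}(z)=g\mu_{ii'}(z)\in A_j,$$

and both rules give the same node.

If an atom has a variable in $Z$, all its variables are in $Z$ or constant, so it is evaluated entirely by the first rule. Every other atom is evaluated by the second. Each rule is a match composed with a homomorphism, so all atoms hold by Lemma 1. The variable $x$ goes to the first copy of $g(u_j)$, and $y$ goes to the second copy of $g(v_j)$. Since $\alpha_j=\alpha$, this contradicts (∗) and proves the claim.

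*Step 4: the biclique.* By the claim, $x$ is left and $y$ is right. A simple path as in the claim therefore contains a segment $z_0,\dots,z_r$, with $r\ge1$, in which $z_0$ is left, $z_r$ is right, and the other variables are injective.

Let $I_1$ be the first $m$ indices of $I$ and $I_2$ the last $m$. Form an $m$-biclique $P$ from the paths

$$(z_0,i),\ (z_1,i,j),\ \dots,\ (z_{r-1},i,j),\ (z_r,j)\qquad(i\in I_1,\ j\in I_2),$$

whose edges copy the atoms of the segment. The matches $\nu_{ij}$ define a map $p':P\to U$. It is a homomorphism once each node receives the data value of its image.

By the definition of the kinds, $p'$ is injective on the nodes belonging to any one variable. So each node of $U$ has at most $d$ preimages. By Step 2, the same bound holds for $hp'$. Hence $hp'$ is a pattern over $H_\ell$ that lifts to the stable cover $h$. ∎

*Proof of Theorem 5.* Part (a) is Proposition 6. For (b), suppose that $R$ is not anchored and $\exists\mathrm{repair}(R)$ is in PTIME. By Lemmas 9 and 10, there is a single constant $c$ such that $m$-Clique has an $O(N^c)$ algorithm for every $m$.

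Given a graph on $v$ vertices, split the vertices into $m$ nearly equal groups. Create a vertex for each proper 3-colouring of a group, and join compatible colourings of different groups. This reduces 3-colouring to $m$-Clique with $N\le m3^{\lceil v/m\rceil}$, giving time $O(3^{cv/m})\cdot v^{O(1)}$. For a sufficiently large fixed $m$, this contradicts ETH. Only one $m$ is used, so the covers need not be computable from $m$.

The claims about checking and computing follow from Observation 2. ∎

## 4 Intermediate complexity of repairs and CQA

We now examine how hard the intractable cases are.

**Definition 11 (Clocks).** A *clock* is a deterministic one-tape machine $M$ with the following behaviour for every $w\ge2$. Started on the first cell of the tape $\vdash\sqcup^{w-2}\dashv$, it first moves right until it reads $\dashv$. It never leaves the $w$ cells, and it halts. It *accepts $w$* if it halts on the first cell in its accepting state. Its *clock function* is

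$$b(n)=\max\bigl(\{1\}\cup\{w: M\text{ accepts }w\text{ within }n\text{ steps}\}\bigr).$$

Thus $b(n)\le n$, and $b(n)$ is computable in time polynomial in $n$.

**Theorem 12.** From a clock with function $b$, one can compute the following constraints, for each of which repair existence is NP$[b]$-complete.

- (a) A flat expression $\alpha$, which is a finite union of paths of length at most four with tests $[c^=]$.
- (b) A regular expression $L$ over two labels $0,1$, with no tests, converse or intersection. For $L$, CQA under inclusion with the query $000$ is coNP$[b]$-complete.
- (c) A set $R$ of two positive path expressions. Under each of the six criteria, repair checking, repair computing, and CQA for every GXPath query are in TIME$[b]$. Repair checking, and CQA for the query $\varepsilon$, are coNP$[b]$-hard.

**Corollary 13.** For each $j\ge1$ and each of these three forms, there are constraints whose repair existence problem is complete for NP restricted to $O(\log^{j+1}n)$ nondeterministic bits. It can be solved in time $n^{O(\log^jn)}$ and, under ETH, not in time $n^{o(\log^jn)}$.

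*Proof.* Use a clock that accepts $w$ after counting to $2^{\lceil w^{1/j}\rceil}$, so that $b(n)=\Theta(\log^jn)$. The class NP$[b]$ contains 3SAT with instances on $v$ variables padded to length $2^{\lceil v^{1/(j+1)}\rceil}$. The faster algorithm would therefore solve 3SAT in time $2^{o(v)}$. ∎

**Theorem 14.** Assume P ≠ NP. For some clock, all the problems shown hard in Theorem 12 are neither in PTIME nor NP-hard, even under Turing reductions. Moreover, for constraints of each of the three forms, deciding whether repair existence is in PTIME is $\Sigma^0_2$-complete, and hence undecidable.

*Sketch of the proof.* The clock alternates between long intervals of accepted and rejected widths. Accepted intervals defeat polynomial-time algorithms, and rejected intervals keep SAT outside TIME$[b]$. The full proof is in the Appendix. ∎

**The constraint $\alpha$.** Models will contain a computation table of $M$. Only its columns have to be guessed, and the clock bounds their number.

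Let $\Gamma$ be the set of cell contents: tape symbols, possibly paired with a state. A *tile* is a triple $\tau=(\tau_1,\tau_2,\tau_3)\in(\Gamma\cup\{\#\})\times\Gamma\times(\Gamma\cup\{\#\})$, where $\#$ stands for a missing neighbour. Let $\delta(\tau)$ be the next content of the middle cell. It is undefined if $\tau_2$ carries a halting state, and arbitrary on other triples that never occur. The edge labels are the tiles and $\mathsf{next},\mathsf{aux},\mathsf{link}$.

We use ten data values, called *sorts*: a root $o$, a gate $g$, and columns $c_\kappa$ and rows $r_\kappa$ for $\kappa\in\{f,0,1,e\}$. The marks $f$ and $e$ mean first and end. Columns form one *side*, and rows and gates form the other.

Put $g\rightsquigarrow g$. Put $c_\kappa\rightsquigarrow c_{\kappa'}$ and $r_\kappa\rightsquigarrow r_{\kappa'}$ whenever $\kappa\ne\kappa'$, $\kappa\ne e$ and $\kappa'\ne f$. A *successor* of a node of sort $s$ is a node of a sort $t$ with $s\rightsquigarrow t$, reached by a $\mathsf{next}$-edge.

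A tile $\tau$ is *admissible* for $(r_\kappa,c_{\kappa'})$ if:

- $\tau_1=\#$ when $\kappa'=f$, and $\tau_3=\#$ when $\kappa'=e$;
- when $\kappa=f$, the entry $\tau_2$ is the initial content of a first, interior or last cell, according to $\kappa'$;
- when $\kappa=e$ and $\kappa'=f$, the entry $\tau_2$ carries the accepting state.

A *sorted word* $s\,a\,t\cdots$ abbreviates $[s^=]\cdot a\cdot[t^=]\cdots$. For row sorts $r,r'$ and column sorts $c,c'$, the *defect words* are:

- (D1) $r\,\tau\,c\,\tau'\,r$, where $\tau\ne\tau'$ or $\tau$ is not admissible for $(r,c)$;
- (D2) $r\,\tau\,c\ \mathsf{next}\ c'\,\tau'\,r$, where $c\rightsquigarrow c'$ and $(\tau_2,\tau_3)\ne(\tau'_1,\tau'_2)$;
- (D3) $r\ \mathsf{next}\ r'\,\tau'\,c\,\tau\,r$, where $r\rightsquigarrow r'$ and $\delta(\tau)$ is undefined or differs from $\tau'_2$.

A *defect* is a closed walk spelling a defect word. Its two or three nodes have different sorts.

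For $s\in\{c_e,r_e\}$, let $\mathrm{Out}(s)=s\ \mathsf{link}\ o$. For the other non-root sorts, let $\mathrm{Out}(s)=\bigcup_{s\rightsquigarrow t}s\ \mathsf{next}\ t\ \mathsf{link}\ o$. Let $\mathrm{In}(g)=o\ \mathsf{link}\ g\ \mathsf{aux}\ g$, and let $\mathrm{In}(s)=o\ \mathsf{link}\ s$ for rows and columns. Define $\alpha$ as the union of:

1. $s\,\tau\,t$, for all tiles $\tau$ and sorts $s,t$ on opposite sides;
2. all $\mathrm{Out}(s)$ and $\mathrm{In}(s)$, and the *root words* $o\ \mathsf{link}\ c_f\ \tau\ r_f\ \mathsf{aux}\ g\ \mathsf{link}\ o$ for all tiles $\tau$;
3. $\mathrm{Out}(s)\cdot\mathrm{In}(t)$, for $s,t$ on the same side;
4. for each defect word, read as a cycle, and each ordered pair of its positions on the same side, the arc from the first position to the second. For equal positions, the arc is one full turn.

### 4.1 Upper bounds / Membership

In a model of $\alpha$, nodes on opposite sides have tile edges in both directions. Together with item 4, this shows that the nodes of a defect in a model induce a submodel. The remaining models are described next.

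**Lemma 15.** Let $X$ be a model of $\alpha$ with at most $n$ nodes and no defect. Then $X$ has a root and a node of sort $c_f$. Every maximal walk of successors starting at a node of sort $c_f$ ends at sort $c_e$ and has at most $b(n)$ nodes.

*Proof.* If $x$ is not a root, the pair $(x,x)$ must be served by item 3 or 4. Item 4 would give a defect, so $X$ has a root $\rho$. The pair $(\rho,\rho)$ requires a root word, which supplies nodes of sorts $c_f$ and $r_f$. The pairs $(x,\rho)$ give a successor to every row or column whose mark is not $e$.

Take maximal successor walks $x_1,x_2,\dots$ from sort $c_f$ and $y_0,y_1,\dots$ from sort $r_f$. Each is infinite or ends at mark $e$. Let $w\le\infty$ be the number of terms of the first.

By (D1), a unique tile labels the edges between $y_i$ and $x_j$, and it is admissible. By (D2), the tiles at $y_i$ are the windows of a word of length $w$ over $\Gamma$. The word at $y_0$ is the initial configuration, without $\dashv$ if $w=\infty$. By (D3), the word at $y_i$ is the configuration after $i$ steps.

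The machine never repeats a configuration: it halts when $w$ is finite and moves right forever otherwise. The node $y_i$ determines its word, so the nodes $y_i$ are distinct. Their walk therefore ends, at sort $r_e$, in an accepting configuration. Thus $w$ is finite and is accepted within $n$ steps. ∎

For a root $\rho$ and a set $K$ of columns of $G$, let $Y$ be the largest set of rows and gates in which every member has:

- tile edges to and from every node of $K$;
- an Out-walk to $\rho$ and an In-walk from $\rho$, both inside $Y\cup\{\rho\}$.

Iterated deletion computes $Y$ in polynomial time. Put $X(\rho,K)=G[\{\rho\}\cup K\cup Y]$.

**Lemma 16.** If a model $Z\subseteq G$ of $\alpha$ has exactly one root $\rho$ and has column set $K$, then $X(\rho,K)$ is a model of $\alpha$ containing $Z$.

*Proof.* The rows and gates of $Z$ meet both conditions, so $Z\subseteq X(\rho,K)$. Pairs involving $\rho$, and pairs on opposite sides, are served in $Z$ or by the definition of $Y$. Item 3 then serves all other pairs. ∎

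Given a model without defects, choose a root $\rho$ and a closed walk at $\rho$ spelling a root word. Start from the column on that walk, and repeatedly take the successor supplied by an Out-walk to $\rho$. By Lemma 15, this gives a set $K$ of at most $b(n)$ columns. Keeping $\rho$, $K$ and all rows and gates leaves a model, again by item 3.

Hence a graph with $n$ nodes contains a model of $\alpha$ exactly when it contains one with at most three nodes, or some $X(\rho,K)$ with $|K|\le b(n)$ is a model. So $\exists\mathrm{repair}(\{\alpha\})$ is in NP$[b]$.

**The set $R$.** Let $\mathit{conn}=(\bigcup_a(a\cup a^-))^*$, where $a$ ranges over the labels of $\alpha$. Let $\sigma$ express the successor relation on columns, and let $\sigma^-$ express its converse. Let $\Delta$ be the union of the defect words. Define

$$\mathit{bad}=\langle(\Delta\cup\sigma\sigma^*)\cap\varepsilon\rangle,\qquad\theta=\mathit{conn}\,[\mathit{bad}]\,\mathit{conn},$$

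$$\lambda=\sigma^*\cup(\sigma^-)^*\cup\bigcup_{s,t}[s^=]\,\mathit{conn}\,[t^=].$$

The last union ranges over pairs of sorts that are not both columns and not both $o$. Put $R=\{\alpha\cup\theta,\lambda\cup\theta\}$.

Every model of $R$ lies in one $\mathit{conn}$-component of $G$. A component containing a bad node is itself a model.

In any other component, $\theta$ is empty, and the models are those of $\{\alpha,\lambda\}$. Such a model has no defect, and $\lambda$ makes its root $\rho$ unique. The relation $\sigma$ is acyclic and $\sigma^*$ orders the columns totally, so the column set $K$ forms a successor path. This path starts at sort $c_f$, since a node of that sort exists and has no predecessor. Its last node has no successor, so Lemma 15 gives $|K|\le b(n)$. By Lemma 16, the model is contained in the model $X(\rho,K)$ of $\alpha$. The latter is connected and has the same root and columns, so it also satisfies $\lambda$.

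Every subset repair is therefore empty, a component, or some $X(\rho,K)$ with $|K|\le b(n)$. These $n^{O(b(n))}$ candidates can be listed, tested for consistency and compared. By Observation 2, this finds all preferred repairs and proves the TIME$[b]$ bounds of Theorem 12(c). Guessing a candidate puts $\exists\mathrm{repair}(R)$ in NP$[b]$.

### 4.2 Lower bounds

Take a language in NP$[b]$ and an input of length $n$. Its verifier yields a polynomial-size NAND circuit that is satisfiable exactly when the input is in the language. Arrange the circuit's inputs in $w=b(n^c)$ blocks of $\ell=O(\log n)$ bits. If $w=1$, decide satisfiability directly and output a fixed instance with the right answer.

Otherwise, $M$ accepts $w$ in $t\le n^c$ steps. Let $T(i,j)$ be the tile at time $i$ and cell $j$. Build $G$ from the following parts.

- A root $\rho$, with $\mathsf{link}$-edges to and from all other nodes.
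- Rows $y_0,\dots,y_t$ on a $\mathsf{next}$-path, marked $f,0,1,0,\dots,e$.
- Columns $x_{j,a}$ for $1\le j\le w$ and $a\in\{0,1\}^\ell$, marked in the same way according to $j$. All $\mathsf{next}$-edges $x_{j,a}\to x_{j+1,a'}$ are present.
- A gate node $(\gamma,v)$ for each gate or input $\gamma$ and each bit $v$. The nodes of inputs have $\mathsf{next}$- and $\mathsf{aux}$-loops.
- For $\gamma=\mathrm{NAND}(\gamma_1,\gamma_2)$, a $\mathsf{next}$-edge $(\gamma,0)\to(\gamma_1,1)$ and an $\mathsf{aux}$-edge $(\gamma_2,1)\to(\gamma,0)$. The node $(\gamma,1)$ has an $\mathsf{aux}$-loop and $\mathsf{next}$-edges to $(\gamma_1,0)$ and $(\gamma_2,0)$.
- An $\mathsf{aux}$-edge from $y_0$ to $(\gamma_{\rm out},1)$, where $\gamma_{\rm out}$ is the output gate.
- Edges labelled $T(i,j)$ in both directions between $y_i$ and every $x_{j,a}$.
- Edges labelled by one fixed tile in both directions between gate nodes and columns. We omit those between $(\gamma,v)$ and $x_{j,a}$ when $\gamma$ is an input in block $j$ to which $a$ gives the value $1-v$.

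This graph has polynomial size, no defect and no $\sigma$-cycle.

Given a satisfying assignment $a_1\cdots a_w$, keep $\rho$, all rows, the columns $x_{j,a_j}$, and the gate nodes that record correct values. Items 1–3 serve all pairs, and the columns form a path. We obtain a model of both $\alpha$ and $R$.

Conversely, every model of $R$ in $G$ satisfies $\alpha$, because $\theta$ is empty. By Lemma 15, a model of $\alpha$ in $G$ contains $\rho$ and some $x_{j,a_j}$ for every $j$. By item 1, its input nodes agree with $a_1\cdots a_w$. Using $\mathrm{Out}(g)$ and $\mathrm{In}(g)$, induction on the circuit shows that all its gate nodes record correct values. The root word forces $(\gamma_{\rm out},1)$ into the model, so the circuit is satisfiable.

This proves NP$[b]$-hardness for $\alpha$ and for $R$. By Observation 2, repair checking is coNP$[b]$-hard.

For CQA under $R$, add a separate component $S$. It has a node $v$ of sort $r_f$ and a node of sort $c_f$, with an edge $T(0,1)$ in one direction and $T(0,2)$ in the other. These tiles differ, so $S$ has a defect and is a model. Use a single priority level.

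If $G$ contains no model, then $S$ is the only preferred repair. Suppose that $G$ contains a model $X$. Under the two inclusion criteria, $X$ extends to a preferred repair that omits $v$. Under the other four, $X$ is strictly preferred to $S$, because its multiset of labels and values properly contains that of $S$. Then every preferred repair omits $v$.

Thus $(v,v)$ is a consistent answer to $\varepsilon$ exactly when the circuit is unsatisfiable. This completes parts (a) and (c) of Theorem 12. Part (b) encodes $\alpha$ in binary and is proved in the Appendix. ∎

## 5 Conclusions and Future Work

Under ETH, anchoredness determines exactly which shallow positive constraints have a polynomial-time repair existence problem. If P ≠ NP, some of the other shallow constraints give intermediate problems, and no algorithm recognizes the tractable ones.

We have not classified constraints with arbitrary stars outside tests, and they need a different criterion. Consider

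$$\{a^*\cup(a^-)^*,\ \langle(a^-)^*[s^=]\rangle,\ \langle a^*[t^=]\rangle\}.$$

Its existence problem is reachability from value $s$ to value $t$, so it is tractable. However, an $a$-path with these values only at its ends has no proper submodel and no proper anchor set. We conjecture that, for all positive constraints, tractability holds exactly when, for some $k$, every finite model receives a homomorphism from a countable model of treewidth at most $k$.

The upper bound in Theorem 5 concerns existence only. We leave open the corresponding classification of repair checking under inclusion and prioritized inclusion.

## A Appendix

**Proof of Theorem 12(b).** Number the triples (sort, label, sort) from $1$, and encode the $i$-th by the *block* $01^i0$. The code of a sorted word is the concatenation of the blocks of its edges. Let $F$ be the regular language of all factors of codes of sorted words, and put $B=\{0,1\}^*\setminus F$. Then $B$ contains $000$ and $101$, and is closed under adding letters at either end. Define

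$$L=B\ \cup\ (\varepsilon\cup1^*0)\cdot\mathrm{code}(\alpha)\cdot(\varepsilon\cup01^*).$$

We show that the existence problems for $L$ and $\alpha$ reduce to each other.

Since $\varepsilon\notin L$, a model of $L$ lies in a strongly connected component $S$ that has an edge. If $S$ has a walk labelled in $B$, which can be checked in polynomial time, then $S$ is a model. Suppose it has no such walk.

Call a node of $S$ a *junction* if it has an incoming and an outgoing $0$-edge in $S$. Every edge of $S$ extends in both directions. Since $000$ is absent, the outgoing $0$-edges of a junction are followed only by $1$, and its incoming $0$-edges are preceded only by $1$. Since $101$ is absent, a junction has no incident $1$-edge.

A non-empty walk between junctions therefore starts with $01$ and ends with $10$. Its label lies in $F$, so it is the code of a sorted word, and its blocks meet at junctions. Every junction lies on a closed walk, so it has incoming and outgoing blocks. Any incoming block agrees with any outgoing block on the sort of the junction, since their concatenation lies in $F$. Decoding thus gives a data-graph $S^\circ$ on the junctions.

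Given a model of $\alpha$ in $S^\circ$, include one coding walk for each of its edges. Every resulting node reaches a node of that model by a word in $\varepsilon\cup1^*0$, and is reached from one by a word in $\varepsilon\cup01^*$. We obtain a model of $L$.

Conversely, a model $X\subseteq S$ of $L$ contains a cycle. Long words of $F$ contain $00$, so $X$ contains a junction. An $L$-walk between junctions starts with $01$ and ends with $10$, so both outer factors in the definition of $L$ are empty. Hence the junctions of $X$ induce a model of $\alpha$ in $S^\circ$.

To reduce from $L$ to $\alpha$, output a fixed positive instance if some component has a walk in $B$. Otherwise output the disjoint union of the graphs $S^\circ$.

To reduce from $\alpha$ to $L$, discard nodes without a sort and replace every edge by a fresh path spelling its block. All walks are then labelled in $F$. The strongly connected components with an edge decode to those of the original graph, and every model of $\alpha$ lies in one of them. This proves NP$[b]$-completeness.

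For CQA, recall that non-empty repairs are strongly connected. If no component contains a $000$-walk from $v$ to $v'$, then $(v,v')$ is not a consistent answer. If a component $S$ contains one, then $S$ is a repair, and $(v,v')$ is a consistent answer exactly when the rest of the graph contains no model. So CQA is in coNP$[b]$. Adding an isolated node $v=v'$ with a $0$-loop to an existence instance proves hardness. ∎

**Proof of Theorem 14.** For $W\subseteq\{2,3,\dots\}$, put $b_W(n)=\max(\{1\}\cup(W\cap[n]))$. Let $S_W$ consist of the pairs $(C,1^n)$ in which $C$ is a satisfiable circuit with at most $b_W(n)$ inputs. If $W$ is cofinite, $S_W$ is NP-complete.

Given a program $e$ that enumerates a set, we define $W$ in rounds $w=2,3,\dots$. Round $w$ declares whether $w\in W$ and performs one machine step of the current task. A task can read the declarations made before it began. For $i=1,2,\dots$, perform these tasks in order.

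1. *Declare numbers outside $W$.* Wait until $e$ has listed $i$ distinct elements.
2. *Declare numbers inside $W$.* Let $W'$ be the cofinite set that would result if this task never ended. Search for an instance $(C,1^n)$ on which the $i$-th machine with an explicit polynomial time bound disagrees with $S_{W'}$. Then wait $n$ more rounds.
3. *Declare numbers outside $W$.* Let $k$ be the round in which this task began, and let $(N,c)$ be the $i$-th pair of a machine and a constant. Search for a formula $\phi$ of length at least two whose satisfiability $N$ does not correctly decide within $|\phi|^{ck}$ steps. Then wait $|\phi|^c$ more rounds.

Both searches end, because P ≠ NP. The wait in task 2 ensures $b_W(n)=b_{W'}(n)$, so the disagreement also holds for $S_W$. The wait in task 3 ensures $b_W(|\phi|^c)\le k$, so $N$ does not decide SAT in time $n^{c\,b_W(n^c)}$.

The first $w$ rounds can be simulated in space $O(w)$ and polynomial time. By tape compression, we can compute from $e$ a clock that accepts exactly $W$ in polynomial time. Its function satisfies $b(n)\le b_W(n)\le b(n^{c_0})$ for some constant $c_0$. Hence $b$ and $b_W$ define the same classes, and $S_W\in$ NP$[b]$.

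If $e$ lists finitely many elements, then $W$ is finite and all the problems of Theorem 12 are in PTIME.

Otherwise every task ends, so $S_W\notin$ P and SAT $\notin$ TIME$[b]$. The first fact puts all the problems shown hard in Theorem 12 outside PTIME. They all belong to TIME$[b]$, so the second fact excludes NP-hardness under Turing reductions.

Finally, this reduces finiteness of a recursively enumerable set, a $\Sigma^0_2$-complete problem (Soare 1987), to tractability of repair existence. Tractability is in $\Sigma^0_2$, since it asserts that some machine with an explicit polynomial time bound agrees with a decidable problem on every input. ∎
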